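\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\opt}{\textup{OPT}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}

\title{Online Schatten Packing:\\ a Tight $p\sqrt{\log n}$ Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Schatten packing with irrevocable weights: $n$ positive semidefinite $d\times d$ matrices arrive one at a time, each is weighted on arrival, and the weighted average should have small Schatten-$p$ norm. We give a deterministic polynomial-time algorithm with competitive ratio $O(p\sqrt{\log n})$, independent of dimension and width. We show that this is optimal whenever $2\le p\le\log d$ and $p^2\le n\le 2^{p^2}$. In particular, online packing semidefinite programs with $n=d^{\Theta(1)}$ matrices have competitive ratio $\Theta(\log^{3/2}d)$, whereas packing linear programs admit $O(\log d)$. Our main technical tool is a lower bound on the Hessian of $\Tr Y^q$ which uses only the diagonal blocks of $Y$ in a dyadic decomposition.
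\end{abstract}

\section{Introduction}

Jambulapati, Li and Tian \cite{JLT20} introduced \emph{Schatten packing} as a tool for robust principal component analysis. For nonzero positive semidefinite $d\times d$ matrices $A_1,\dots,A_n$, this is the program
\begin{equation}\label{eq:packing}
\opt:=\min_{x\in\Delta^n}\Big\|\sum_{t\in[n]}x_tA_t\Big\|_p .
\end{equation}
Their solver keeps a weight on each matrix, never lowers a weight, and normalizes at the end. It returns to every weight $O(p\log(nd/\epsilon)/\epsilon)$ times. We ask how much is lost when each weight can be set only once, before the later matrices are known.

\textbf{Problem 1: Online Schatten packing.} In round $t$ the algorithm sees $A_t$ and commits to $w_t\ge0$. Its answer is $w/\norm{w}_1$. It is \emph{$\rho$-competitive} if on every input $w\neq0$ and
\[
\Big\|\sum_t w_tA_t\Big\|_p\le\rho\cdot\opt\cdot\norm{w}_1 .
\]

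\textbf{Problem 2: Online Schatten packing with box constraints.} The statistical application in \cite{JLT20} also needs upper bounds on the weights. In the online version, a cap $b_t\in[0,\infty]$ arrives with $A_t$. The algorithm must collect a prescribed total weight subject to $w_t\le b_t$, while keeping the norm small.

For commuting matrices, a greedy rule solves Problem 1 with $\rho=p$ (Section~\ref{ssec:greedy}). Its analysis needs the gradient of $\Tr L^p$ to increase with $L$, which is false for general matrices when $p>2$. We find that the cost of this failure is a factor $\sqrt{\log n}$, so it is governed by the number of matrices.

\subsection{Previous work}

\textbf{Online packing with vector loads.} Logarithmic ratios are optimal for online load balancing \cite{ANR95} and packing linear programs \cite{BN09}. The primal-dual method extends to convex objectives with monotone gradients \cite{ABC16}, and to norms whose $p$th power has a monotone gradient \cite{KMS24}. For $\ell_p$ objectives these methods give ratio $O(p)$, however many items arrive.

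\textbf{Online semidefinite programming.} The closest work on matrices is by Eghbali, Saunderson and Fazel \cite{ESF18}. They assign irrevocable weights to arriving positive semidefinite matrices in order to maximize a concave trace function under a scalar budget, and they require a surrogate whose gradient reverses the Loewner order. Other work treats covering-type programs whose constraints arrive online \cite{EKN16,NTU26}. For \eqref{eq:packing}, gradient monotonicity holds only up to $p=2$, which gives ratio $O(\sqrt d)$ in the spectral norm. We know of no published polylogarithmic bound.

\textbf{Matrix martingale inequalities.} Several of our ideas come from noncommutative probability, although the proofs do not invoke its theorems. Let $q=\frac p{p-1}$ with $p$ large. In Schatten-$q$ norm, dominating all terms of a positive matrix martingale in the Loewner order costs a factor $\Theta(p^2)$ \cite{Jun02,JX05}. Its square function costs only $O(p)$ \cite{PX97,Ran05}. Our algorithm exploits this gap, and Lemma~\ref{lem:hessian} is an infinitesimal relative of the square function bound. Encoding a martingale inequality in a concave function is Burkholder's method, used for online learning in \cite{FRS18}. Our lower bound starts from the triangular truncation of the Hilbert matrix \cite{KP70}, as do the examples of \cite{NPTV02,JX05}. We sparsify it by Maurey's sampling argument and nest copies of it in the manner of \cite{ANR95}.

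\subsection{Our results}

Throughout, $n\ge2$, $d\ge4$, $p\in[2,\infty]$, $\log$ is to base $2$, and
\[
r:=\min\{p,\lfloor\log d\rfloor\}.
\]
Runtime claims assume rational input.

\textbf{Online Schatten packing.} Our main result is proved in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:upper}
There is a deterministic polynomial-time $O(r\sqrt{\log n})$-competitive algorithm for online Schatten packing. It needs no advance knowledge of $n$, $\opt$, or the norms of the $A_t$.
\end{theorem}

Section~\ref{sec:lower} shows that neither randomness nor additional computation improves this bound.

\begin{theorem}\label{thm:lower}
Let $r^2\le n\le2^{r^2}$. There is a distribution over inputs of at most $n$ matrices, all with the same length and the same $\opt$, on which every (possibly randomized) online algorithm has
\[
\E\Big\|\sum_tw_tA_t\Big\|_p\ge c\,r\sqrt{\log n}\cdot\opt\cdot\E\norm{w}_1 .
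\]
Here $c>0$ is a universal constant.
\end{theorem}

For the spectral norm, the optimal ratio is therefore $\Theta(\log d\sqrt{\log n})$ from polylogarithmic up to quasipolynomial $n$. For $n=d^{\Theta(1)}$ it is $\Theta(\log^{3/2}d)$. We make no claim of tightness outside the range of Theorem~\ref{thm:lower}.

\textbf{Box constraints.} The same algorithm handles Problem 2.

\begin{theorem}\label{thm:box}
Let $n$, $\tau>0$ and $\epsilon\in(0,\frac12]$ be given in advance. Suppose some $o$ with $0\le o\le b$ has $\norm{o}_1\ge\tau$ and $\norm{\sum_to_tA_t}_p\le1$. A deterministic polynomial-time online algorithm finds $0\le w\le b$ with
\[
\norm{w}_1\ge(1-\epsilon)\tau,\qquad\Big\|\sum_tw_tA_t\Big\|_p=O\big(r\sqrt{\log n}\,\log\epsilon^{-1}\big).
\]
\end{theorem}

Taking $\epsilon=\frac12$ and scaling down gives ratio $O(r\sqrt{\log n})$ for the classical form of online packing, $\max\{\norm{w}_1:\norm{\sum_tw_tA_t}_p\le1\}$, given a constant-factor estimate of its value. Theorem~\ref{thm:lower} shows that this is also tight in the stated range.

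\section{Preliminaries}

\textbf{General notation.} We write $[n]=\{1,\dots,n\}$ and $\Delta^n$ for the probability simplex. For matrices, $\norm{\cdot}_p$ is the Schatten norm, $\ip XZ=\Tr(X^\top Z)$, and $\preceq$ is the Loewner order. For nonempty $S\subseteq[n]$, $\opt(S)$ is the value of \eqref{eq:packing} on $\{A_i\}_{i\in S}$. The load and total weight after round $t$ are $L_t=\sum_{i\le t}w_iA_i$ and $W_t=\sum_{i\le t}w_i$.

Since $\norm{\cdot}_p\le\norm{\cdot}_r\le4\norm{\cdot}_p$, we assume $p=r<\infty$ when proving Theorems~\ref{thm:upper} and~\ref{thm:box}. We set
\[
q=\frac p{p-1}\in(1,2],\qquad\theta=q-1=\frac1{p-1}\in(0,1].
\]

\textbf{Matrix powers.} The next two facts can be found in \cite[Chapter V]{Bha97}.

\begin{fact}\label{fact:power}
Let $\alpha\in[0,1]$. If $0\prec X\preceq X'$, then $X^\alpha\preceq X'^\alpha$. If $\Pi$ is an orthogonal projection, then $\Pi X^\alpha\Pi\preceq(\Pi X\Pi)^\alpha$ on the range of $\Pi$. The map $X\mapsto X^\alpha$ is concave in the Loewner order.
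\end{fact}

\begin{fact}\label{fact:deriv}
Let $\cH_X$ be the derivative of $X\mapsto X^\theta/\theta$ at $X\succ0$. In an eigenbasis of $X$, it multiplies the entry corresponding to eigenvalues $a,b$ by
\[
h(a,b)=\frac{a^\theta-b^\theta}{\theta(a-b)}=\int_0^1\big(ua+(1-u)b\big)^{\theta-1}du .
\]
Thus $\cH_X$ is self-adjoint and is the Hessian of $\Tr X^q/(q\theta)$. By Fact~\ref{fact:power}, it preserves positive semidefiniteness.
\end{fact}

\textbf{Concavity.} We use Schwarz's criterion.

\begin{fact}\label{fact:schwarz}
A continuous function $f$ on an interval is concave if at every interior point $x$,
\[
\limsup_{s\to0}s^{-2}\big(f(x+s)+f(x-s)-2f(x)\big)\le0 .
\]
\end{fact}

Indeed, for $\epsilon>0$, the sum of $f(x)-\epsilon x^2$ and an affine function has no interior local minimum, so $f(x)-\epsilon x^2$ lies above its chords.

\section{Online Schatten packing}\label{sec:upper}

\subsection{The commuting case}\label{ssec:greedy}

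We first recall the standard primal-dual argument \cite{BN09,ABC16}. Regard $Y=L^{p-1}$ as a matrix of prices, and raise $w_t$ from zero until $\ip Y{A_t}\ge1$. While $w_t$ grows, $\Tr L^p$ grows at rate at most $p$, so $\norm{L_n}_p^p\le pW_n$. If the matrices commute, prices never fall, and $\ip{L_n^{p-1}}{A_t}\ge1$ for every $t$. H\"older's inequality then gives $1\le\norm{L_n}_p^{p-1}\opt$. Multiplying the two bounds yields $\norm{L_n}_p\le p\cdot\opt\cdot W_n$.

In general, later arrivals rotate the eigenvectors of $Y$, and the price of an old matrix may drop from $1$ to nearly $0$. Our remedy is suggested by the following intuition. If prices were martingales with small steps, then among $n$ of them, one that drops by $1$ would very likely have square function $\Omega(1/\sqrt{\log n})$. We introduce a second matrix $M$ so that $\ip M{A_i}$ plays the role of this square function. Scaled by $\sqrt{\log n}$, it can replace the lost prices.

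\subsection{A concave potential}

For each index $i$, let $k_i=20+8\ln i$ and
\[
\pi_i(y,m)=\norm{A_i}_p^{-q}\exp\Big(k_i\big(\tfrac12-y\big)-(k_im+1)^2\Big).
\]
For $m\ge0$ this is decreasing and convex in $m$. For $S\subseteq[n]$ and $Y,M,L\succeq0$, define
\begin{align*}
F(Y,M)&=\frac1q\Tr M^q-\frac1\theta\ip Y{M^\theta},\\
V_S(Y)&=\min_{M\succeq0}\Big\{F(Y,M)+\sum_{i\in S}\pi_i\big(\ip Y{A_i},\ip M{A_i}\big)\Big\}-\frac{64}{q\theta}\Tr Y^q,\\
\Phi(L,S)&=\max_{Y\succeq0}\big\{\ip YL+V_S(Y)\big\}.
\end{align*}
The inner objective is continuous, and it is coercive in $M$ uniformly over bounded $Y$. Hence the minimum is attained and $V_S$ is continuous. Taking $M=0$ shows that $V_S(Y)+\Tr Y^q$ is bounded above, so the maximum is attained as well. The function $\Phi$ is convex in $L$ and nondecreasing in $S$, and $\Phi(0,\emptyset)=0$.

Although each penalty $\pi_i$ is steeply convex in $y$, the following holds.

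\begin{proposition}\label{prop:concave}
For every $S$, the function $V_S$ is concave on $\{Y\succeq0\}$.
\end{proposition}

The proof uses two lemmas. Given $M\succ0$ and $j\in\mathbb Z$, let $P_j$ be the spectral projection of $M$ for the interval $(2^{j-1},2^j]$. The first lemma says that a minimizing $M$ controls the diagonal blocks of $Y$.

\begin{lemma}\label{lem:blocks}
Let $Y\succ0$ and let $M$ attain the minimum in $V_S(Y)$. Then $M\succ0$, and $P_jYP_j\preceq2^{j+1}P_j$ for all $j$.
\end{lemma}

\begin{proof}
The penalties do not increase when $M$ increases, so $F(Y,M+Q)\ge F(Y,M)$ for all $Q\succeq0$. If $Mv=0$ for a unit vector $v$, then $Q=svv^\top$ changes $F$ by $s^q/q-s^\theta v^\top Yv/\theta$. This is negative for small $s>0$, so $M\succ0$.

The gradient of $F$ in $M$ is therefore defined and positive semidefinite. By Fact~\ref{fact:deriv},
\[
0\preceq\cH_M[Y]\preceq M^\theta .
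\]
Let $M_j,Y_j,G_j$ be the compressions of $M,Y,\cH_M[Y]$ to the range of $P_j$. Then $G_j=\cH_{M_j}[Y_j]$ and $\norm{G_j}_\infty\le2^{j\theta}$. To invert $\cH_{M_j}$, write
\[
\frac1{h(a,b)}=\frac{a-b}{\ln a-\ln b}\cdot\frac{\ln a^\theta-\ln b^\theta}{a^\theta-b^\theta}
=\int_0^1a^ub^{1-u}du\int_0^\infty\frac{d\lambda}{(a^\theta+\lambda)(b^\theta+\lambda)} .
\]
It follows that
\[
Y_j=\int_0^1\!\!\int_0^\infty M_j^u(M_j^\theta+\lambda I)^{-1}G_j(M_j^\theta+\lambda I)^{-1}M_j^{1-u}\,d\lambda\,du .
\]
Taking norms, $\norm{Y_j}_\infty\le2^j\cdot2^{-(j-1)\theta}\cdot2^{j\theta}\le2^{j+1}$.
\end{proof}

Block bounds do not imply $Y\preceq O(1)\cdot M$, since the loss can be as large as the number of blocks. The second lemma shows that the Hessian does not suffer this loss. Each scale of $u$ in the integral of Fact~\ref{fact:deriv} accounts for one block subdiagonal.

\begin{lemma}\label{lem:hessian}
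Let $Y,M\succ0$ satisfy $P_jYP_j\preceq2^{j+1}P_j$ for all $j$. Let $E$ be symmetric, and let $K$ be the symmetric solution of $KM+MK=E$. Then
\[
\ip{M^\theta}{KMK}\le32\ip E{\cH_Y[E]} .
\]
\end{lemma}

\begin{proof}
We compare both sides with
\[
\Sigma:=\sum_{g\ge0}\sum_{l\in\mathbb Z}2^{l\theta-l-g}\norm{P_{l+g}EP_l}_2^2 .
\]
Work in an eigenbasis of $M$, with eigenvalues $\lambda_a$. Since $\theta\le1$,
\begin{equation}\label{eq:lhs}
\ip{M^\theta}{KMK}=\sum_{a,b}\frac{\lambda_a^\theta\lambda_b}{(\lambda_a+\lambda_b)^2}E_{ab}^2
\le\sum_{a,b}\frac{\min(\lambda_a,\lambda_b)^\theta}{\max(\lambda_a,\lambda_b)}E_{ab}^2\le4\Sigma .
\end{equation}
In the last step, one factor $2$ comes from rounding the larger eigenvalue and the other from the symmetry of $E$.

For the other side, define the positive definite operator $\cT_u[Z]=uYZ+(1-u)ZY$ on $\R^{d\times d}$. Fact~\ref{fact:deriv} says that $\cH_Y=\int_0^1\cT_u^{\theta-1}du$. Fix an integer $g\ge0$ and $u\in(2^{-g-1},2^{-g}]$. Let $\Pi$ be the orthogonal projection $Z\mapsto\sum_lZ_l$, where $Z_l=P_{l+g}ZP_l$.

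For $Z$ in the range of $\Pi$, both $ZZ^\top=\sum_lZ_lZ_l^\top$ and $Z^\top Z=\sum_lZ_l^\top Z_l$ are block diagonal. Hence
\[
\ip Z{\cT_u[Z]}=\sum_l\Big(u\ip Y{Z_lZ_l^\top}+(1-u)\ip Y{Z_l^\top Z_l}\Big)
\le\sum_l\big(2^{-g}2^{l+g+1}+2^{l+1}\big)\norm{Z_l}_2^2 .
\]
In other words, $\Pi\cT_u\Pi\preceq\cD$ on this range, where $\cD$ multiplies $Z_l$ by $2^{l+2}$. By Fact~\ref{fact:power},
\[
\Pi\cT_u^{1-\theta}\Pi\preceq(\Pi\cT_u\Pi)^{1-\theta}\preceq\cD^{1-\theta}.
\]
Now take $Z=\cD^{\theta-1}[\Pi E]$. Completing the square gives
\[
\ip E{\cT_u^{\theta-1}[E]}\ge2\ip ZE-\ip Z{\cT_u^{1-\theta}[Z]}
\ge\ip{\Pi E}{\cD^{\theta-1}[\Pi E]}\ge\frac14\sum_l2^{l\theta-l}\norm{P_{l+g}EP_l}_2^2 .
\]
Integrating over $u\in(2^{-g-1},2^{-g}]$ and summing over $g$ yields $\ip E{\cH_Y[E]}\ge\Sigma/8$. Combine this with \eqref{eq:lhs}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
Fix $Y\succ0$ and a symmetric $E$. Let $M$ attain the minimum in $V_S(Y)$. By Lemma~\ref{lem:blocks}, we may take $K$ as in Lemma~\ref{lem:hessian}. Put $Q=KMK\succeq0$. We bound both $V_S(Y+sE)$ and $V_S(Y-sE)$ using the candidate $M+s^2Q$, and average the two bounds.

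Since $F$ is affine in $Y$, its average is
\[
F(Y,M+s^2Q)\le F(Y,M)+s^2\ip{M^\theta}Q+o(s^2),
\]
where we used $\cH_M[Y]\succeq0$.

For $i\in S$, let $y,m,z,\mu$ be the inner products of $A_i$ with $Y,M,E,Q$ respectively. By Cauchy--Schwarz,
\[
z^2=4\ip{M^{1/2}KA_i^{1/2}}{M^{1/2}A_i^{1/2}}^2\le4\mu m .
\]
The average of $\pi_i(y\pm sz,m+s^2\mu)$ is therefore
\[
\pi_i(y,m)\Big(1+s^2\big(\tfrac12k_i^2z^2-2k_i(k_im+1)\mu\big)\Big)+o(s^2)\le\pi_i(y,m)+o(s^2).
\]

The last term of $V_S$ changes on average by $-32s^2\ip E{\cH_Y[E]}+o(s^2)$. By Lemma~\ref{lem:hessian}, this offsets the increase in $F$, so
\[
\tfrac12\big(V_S(Y+sE)+V_S(Y-sE)\big)\le V_S(Y)+o(s^2).
\]
Fact~\ref{fact:schwarz} gives concavity along every segment of positive definite matrices. Continuity extends it to the closed cone.
\end{proof}

\subsection{Algorithm and analysis}

We state the algorithm with caps, so that it serves both problems. For Problem 1, take $b_t=\infty$. A polynomial-time implementation of Line 3 is given in Appendix~\ref{app:time}.

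\begin{algorithm}[ht]
\caption{$\mathsf{OnlineSchattenPacking}(p)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $L_0\gets0$, $S_0\gets\emptyset$
\FOR{each arriving pair $(A_t,b_t)$}
\STATE Find $z_t\ge0$ minimizing $\Phi(L_{t-1}+zA_t,S_{t-1}\cup\{t\})-z$ to additive error $\eta_t:=e^{-k_t/2}\norm{A_t}_p^{-q}$
\STATE Commit to $w_t\gets\min(z_t,b_t)$, and set $L_t\gets L_{t-1}+w_tA_t$
\STATE $S_t\gets S_{t-1}\cup\{t\}$ if $z_t\le b_t$, and $S_t\gets S_{t-1}$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis has two parts. The potential is large if the load is large or the optimum is small, and it never exceeds twice the weight collected. Let
\[
B=\frac{65}\theta\le65p,\qquad\gamma_t=\frac1{4\sqrt{k_t}} .
\]

\begin{lemma}\label{lem:large}
For $L\succeq0$ and $S\subseteq[t]$, we have $\Phi(L,S)\ge\frac1pB^{1-p}\norm L_p^p$. If $S\ne\emptyset$, then also $\Phi(L,S)\ge\frac14(\gamma_t/\opt(S))^q$.
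\end{lemma}

\begin{proof}
Since $p\theta=q$, Young's inequality gives $\ip Y{M^\theta}\le\frac1q\Tr Y^q+\frac1p\Tr M^q$, and so $F(Y,M)\ge-\frac1{q\theta}\Tr Y^q$. Thus $V_S(Y)\ge-\frac Bq\Tr Y^q$. Choosing $Y=(L/B)^{p-1}$ proves the first bound.

For the second we use $\Phi(L,S)\ge V_S(0)$. Fix $M\succeq0$, and let $m_i=\ip M{A_i}$ and $J=\{i\in S:m_i<\gamma_t\}$. For $i\in J$ we have $k_im_i+1\le\frac14\sqrt{k_i}+1\le\frac12\sqrt{k_i}$, so
\[
\pi_i(0,m_i)\ge e^{k_i/4}\norm{A_i}_p^{-q}.
\]
Let $x$ attain $\opt(S)$. Then $\gamma_t\le\sum_ix_im_i+\sum_{i\in J}x_i$. Moreover $\sum_ix_im_i\le\norm M_q\opt(S)$ and $x_i\norm{A_i}_p\le\opt(S)$. By H\"older's inequality,
\[
\frac{\gamma_t}{\opt(S)}\le\norm M_q+\sum_{i\in J}\norm{A_i}_p^{-1}
\le\Big(\Tr M^q+\sum_{i\in J}\pi_i(0,m_i)\Big)^{1/q}\Big(1+\sum_{i\ge1}e^{-(p-1)k_i/4}\Big)^{1/p}.
\]
The last factor is at most $2^{1/p}\le2^{1/q}$. Raising to the power $q$ and using $F(0,M)\ge\frac12\Tr M^q$ completes the proof.
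\end{proof}

\begin{lemma}\label{lem:small}
In every round of Algorithm~\ref{alg:main}, $\Phi_t:=\Phi(L_t,S_t)\le2W_t$.
\end{lemma}

\begin{proof}
Let $S'=S_{t-1}\cup\{t\}$. The function $V_{S'}$ is concave by Proposition~\ref{prop:concave}, and the constraint $\ip Y{A_t}\ge1$ is strictly feasible. Lagrange duality gives
\[
\inf_{z\ge0}\big\{\Phi(L_{t-1}+zA_t,S')-z\big\}
=\max_{Y\succeq0,\ \ip Y{A_t}\ge1}\big\{\ip Y{L_{t-1}}+V_{S'}(Y)\big\}\le\Phi_{t-1}+\eta_t .
\]
The inequality holds because $\pi_t(y,m)\le\eta_t$ whenever $y\ge1$. Hence $\Phi':=\Phi(L_{t-1}+z_tA_t,S')$ is at most $\Phi_{t-1}+z_t+2\eta_t$.

Since $\opt(S')\le\norm{A_t}_p$ and $\gamma_t^q\ge\gamma_t^2$, Lemma~\ref{lem:large} gives $\Phi'\ge\norm{A_t}_p^{-q}/(64k_t)$. Thus $2\eta_t\le\delta_t\Phi'$ for $\delta_t:=128k_te^{-k_t/2}$, and
\[
(1-\delta_t)\Phi'\le\Phi_{t-1}+z_t .
\]
From $k_t\le20t$ we get $\sum_t\delta_t\le2560e^{-10}\sum_tt^{-3}<\frac12$.

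If $z_t\le b_t$, then $\Phi_t=\Phi'$ and $w_t=z_t$. Otherwise $w_t=\beta z_t$ for some $\beta\in[0,1)$. In that case convexity in $L$ and monotonicity in $S$ give $\Phi_t\le(1-\beta)\Phi_{t-1}+\beta\Phi'$. As $\Phi_{t-1}\ge0$, both cases yield
\[
(1-\delta_t)\Phi_t\le\Phi_{t-1}+w_t .
\]
By induction, $\Phi_t\le W_t/\prod_{i\le t}(1-\delta_i)\le2W_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Without caps, $S_n=[n]$. Lemmas~\ref{lem:large} and~\ref{lem:small} show that $W_n>0$ and
\[
2W_n\ge\Phi_n^{1/p}\,\Phi_n^{1/q}\ge\frac{\norm{L_n}_p}{p^{1/p}B^{1/q}}\cdot\frac{\gamma_n}{4^{1/q}\opt}.
\]
Therefore $\norm{L_n}_p\le16B\gamma_n^{-1}\cdot\opt\cdot W_n$, and $B/\gamma_n=O(p\sqrt{\log n})$.
\end{proof}

\subsection{Online Schatten packing with box constraints}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
We first collect weight exactly $\tau/2$. Choose a rational $W^*$ between $\frac1{16}(\gamma_n\tau/2)^q$ and $\frac18(\gamma_n\tau/2)^q$, and let $\lambda=\tau/(2W^*)$. Run Algorithm~\ref{alg:main} with caps $\min(b_t/\lambda,\,W^*-W_{t-1})$, and output $\lambda w_t$ in round $t$.

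Suppose that $W_n<W^*$. Then every $t\notin S_n$ has $\lambda w_t=b_t\ge o_t$, so $o$ has weight less than $\tau/2$ outside $S_n$. It follows that $\opt(S_n)\le2/\tau$. Lemma~\ref{lem:large} gives $\Phi_n\ge2W^*$, contradicting Lemma~\ref{lem:small}. Hence $\lambda W_n=\tau/2$. The same two lemmas bound the load:
\[
\lambda\norm{L_n}_p\le\lambda\big(2pB^{p-1}W^*\big)^{1/p}\le\frac{(2p)^{1/p}(16B)^{1/q}}{\gamma_n}=O(p\sqrt{\log n}).
\]

For general $\epsilon$, pass each arrival through $\lceil\log\epsilon^{-1}\rceil$ copies of this procedure. Copy $j$ has parameter $\tau_j=2^{1-j}\tau$ and caps $b-v^{(j)}$, where $v^{(j)}$ is the combined output of the earlier copies. Inductively $\|v^{(j)}\|_1=\tau-\tau_j$. The positive part of $o-v^{(j)}$ therefore satisfies the hypothesis for copy $j$, which collects $\tau_j/2$. Summing weights and loads over the copies proves the theorem.
\end{proof}

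\section{A matching lower bound}\label{sec:lower}

We first build an instance in dimension $2^{O(\kappa)}$, with $2^{O(\kappa^2)}$ matrices, on which online algorithms lose a factor $\kappa^2$. The offline solution puts no load on the direction where the online load accumulates. This will let us repeat the instance inside that direction $\Omega(r/\kappa)$ times.

\begin{lemma}\label{lem:gadget}
For every integer $\kappa\ge1$ there are $D\le2^{\kappa+2}$, $T\le2^{(\kappa+3)^2}$ and $s\ge\kappa^2/4$, a random unit vector $u\in\R^D$, and random nonzero $G_1,\dots,G_T\succeq0$ with the following properties.
\begin{enumerate}
\item For every $t$, $\E[u^\top G_tu\mid G_1,\dots,G_t]\ge1$.
\item Some convex combination of the $G_t$ is at most $\frac{108}s(I-uu^\top)$.
\item Up to an orthogonal change of basis, $u$ and the set $\{G_t\}$ are not random.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=2^\kappa$, $D=3N$, $H=\sum_{j\le N}1/j$ and $s=\lceil H^2\rceil$. Then $\kappa^2/4\le s\le(\kappa+1)^2$ and $s\le2H^2$.

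\emph{Sparse rows.} Draw a center $c$ uniformly from $\{N+1,\dots,2N\}$. Independently draw $J_1,\dots,J_s\in[N]$ with $\Pr[J_i=j]=1/(jH)$, and put
\[
z=\sum_{i\le s}(e_{c-J_i}-e_{c+J_i})\in\R^D .
\]
The entries of $z$ before position $c$ sum to $s$. Those after $c$ sum to $-s$, and at most $s$ of them are nonzero. For $x\in\R^D$, independence gives
\[
\E\ip zx^2\le\frac1N\sum_c\Bigg[\frac{s^2}{H^2}\Big(\sum_{j\le N}\frac{x_{c-j}-x_{c+j}}j\Big)^2+s\,\E(x_{c-J_1}-x_{c+J_1})^2\Bigg].
\]
The inner sum is a convolution of $x$. Its Fourier multiplier has modulus $2|\sum_{j\le N}\sin(j\varphi)/j|\le4$, by the classical bound on these sine sums \cite{Gro12}. Therefore
\[
\E zz^\top\preceq\frac1N\Big(\frac{16s^2}{H^2}+4s\Big)I\preceq\frac{108s}DI .
\]
By Carath\'eodory's theorem, $\E zz^\top=\sum_a\beta_az_az_a^\top$ for a probability vector $\beta$ on at most $D^2$ outcomes $(c_a,z_a)$. Fix these outcomes, ordered by nondecreasing center.

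\emph{Hidden signs.} Draw $\sigma\in\{\pm1\}^D$ uniformly, and let $u=\sigma/\sqrt D$. For each $a$ in turn, list all vectors $v$ which agree with the entrywise product $\sigma\circ z_a$ before position $c_a$, and agree with $z_a$ up to signs elsewhere. List them in a fixed order of those signs, and present the matrices $G=\frac D{s^2}vv^\top$. In total there are at most $D^22^s\le2^{(\kappa+3)^2}$ matrices.

Everything presented through group $a$ is determined by $(\sigma_i)_{i<c_a}$. Given these signs, each $v$ in the group has $\E\ip uv=s/\sqrt D$. Jensen's inequality gives the first property.

Group $a$ contains $\sigma\circ z_a$, which is orthogonal to $u$ because the entries of $z_a$ sum to zero. Giving its matrix weight $\beta_a$ produces a combination which annihilates $u$ and has spectral norm at most $108/s$. This is the second property. The third follows by conjugating with $\operatorname{diag}(\sigma)$.
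\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $n<2^{32}$, then $r\sqrt{\log n}$ is bounded and a single matrix suffices. Otherwise let
\[
\kappa=\Big\lfloor\sqrt{\tfrac12\log n}\Big\rfloor-3\ge1,\qquad m=\Big\lfloor\frac r{\kappa+2}\Big\rfloor .
\]
Since $\log n\le r^2$, we have $m\ge1$. Thus $sm=\Omega(r\kappa)=\Omega(r\sqrt{\log n})$.

Take $m$ independent copies $(u_\ell,\{G_{\ell,t}\}_t)$ of the instance in Lemma~\ref{lem:gadget}. In phase $\ell=1,\dots,m$, present in order the matrices
\[
u_1u_1^\top\otimes\dots\otimes u_{\ell-1}u_{\ell-1}^\top\otimes G_{\ell,t}\otimes I^{\otimes(m-\ell)},\qquad t\in[T].
\]
There are $mT\le r\sqrt n\le n$ of them. Their dimension is $D^m\le2^r\le d$, and we pad with zeros. By the third property, $\opt$ is not random.

The projections $u_1u_1^\top\otimes\dots\otimes u_{\ell-1}u_{\ell-1}^\top\otimes(I-u_\ell u_\ell^\top)\otimes I^{\otimes(m-\ell)}$ are mutually orthogonal. Averaging the combinations from the second property over the phases gives
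\[
\opt\le D^{m/p}\cdot\frac{108}{sm}\le\frac{216}{sm}.
\]

Now let $U=u_1\otimes\dots\otimes u_m$. The $t$th matrix $A$ of phase $\ell$ has $U^\top AU=u_\ell^\top G_{\ell,t}u_\ell$. Its weight depends only on the earlier copies, on $G_{\ell,1},\dots,G_{\ell,t}$, and on the algorithm's coins. By the first property,
\[
\E\Big\|\sum_iw_iA_i\Big\|_p\ge\sum_i\E\big[w_i\,U^\top A_iU\big]\ge\E\norm w_1\ge\frac{sm}{216}\cdot\opt\cdot\E\norm w_1 .\qedhere
\]
\end{proof}

\appendix
\section{Deferred details from Section~\ref{sec:upper}}\label{app:time}

We show that Line 3 of Algorithm~\ref{alg:main} takes polynomial time. The implementation uses the ellipsoid method, so unlike the offline solver of \cite{JLT20} it is not nearly linear.

Line 3 consists of three nested problems. The minimization over $z$ is convex. The maximization over $Y$ is concave by Proposition~\ref{prop:concave}. The minimization over $M$ is convex by Fact~\ref{fact:power} and the convexity of $\pi_i$ in $m$.

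\textbf{Bounding the domains.} Let $\alpha=\min_{i\le t}\norm{A_i}_p$. The penalties sum to at most $R:=e^{10}t^5\alpha^{-q}$. Write $L=L_{t-1}+zA_t$.
\begin{itemize}
\item Let $z$ be any valid output of Line 3, and put $W=W_{t-1}+z$. Lemmas~\ref{lem:large} and~\ref{lem:small}, applied with $b_t=\infty$, give $\norm L_p^p\le2pB^{p-1}W$. Since $\norm L_p\ge\alpha W/t$, we get $W\le4B(t/\alpha)^q$.
\item Comparing a maximizing $Y$ with $Y=0$ gives $\norm Y_q^q\le R+\norm Y_q\norm L_p$. Hence $\norm Y_q\le\max\{(2R)^{1/q},(2\norm L_p)^{p-1}\}$.
\item Comparing a minimizing $M$ with $M=0$ gives $\frac1q\norm M_q^q\le R+\frac1\theta\norm Y_q\norm M_q^\theta$. Hence $\norm M_q\le\max\{(4R)^{1/q},2p\norm Y_q\}$.
\end{itemize}
As $p\le\log d$, these radii and $1/\eta_t$ are at most exponential in a polynomial of the input length.

\textbf{Solving the problems.} A linear function can be optimized to any additive accuracy over a convex body, given a weak membership oracle and inner and outer balls, in deterministic oracle-polynomial time \cite[Section 4.3]{GLS88}. We apply this to the truncated epigraph (or hypograph) of each objective.

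On the domains above, the objectives are H\"older continuous with exponent $\theta=1/(p-1)$ and exponentially bounded constants. This follows from $\|M^\theta-M'^\theta\|_\infty\le\norm{M-M'}_\infty^\theta$ \cite[Theorem X.1.1]{Bha97}. Evaluation to polynomially many bits therefore provides a weak membership oracle, and a nearly feasible point can be projected onto the domain with negligible loss.

The innermost objective is explicit, and each solved problem is an evaluation oracle for the next. With three levels, the total time is polynomial. Finally, we solve to error $\eta_t/2$ and round $z_t$ to a dyadic grid fine enough to lose at most $\eta_t/2$ more. The grid depends only on the input, so bit lengths stay polynomial across rounds.

\end{document}
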